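# Consistent Column Subset Selection with an Optimal Number of Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that selects features from a growing data set has to revise its selection, and every revision is expensive. We study this trade-off for column subset selection. The rows of an $n\times d$ matrix arrive one at a time, and at most $r$ columns must always reconstruct the matrix nearly as well as its best rank-$k$ approximation.

We show that the classical offline factor $(r+1)/(r+1-k)$ can be maintained in expectation with at most one swap per row and $O(r\log\kappa)$ expected swaps in total, where $\kappa$ is a condition number of the stream. For integer entries bounded by $M$, the total is $O(r\log(ndM))$. In particular, $k$ columns give the optimal factor $k+1$. The swap bound is optimal up to a constant for $k\le r/2$, and up to $O(\log(r+1))$ for every $k$.

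This algorithm takes $d^{O(r)}$ time per swap, so we also give a polynomial-time one. For any fixed $\varepsilon>0$, it is within $1+\varepsilon$ of the same factor at all times with probability one, and it makes $O(r\log(r+1)\log\kappa)$ expected swaps. Randomness is necessary: a deterministic $\alpha$-approximation needs $\Omega(d/(\alpha r))$ swaps.

## 1 Introduction

Column subset selection is a basic model of unsupervised feature selection. It asks for a few columns of a data matrix from which the others can be predicted linearly. The columns may be sensors to keep running, assays to order, or inputs to a downstream model. As more samples are collected, the best choice changes. Replacing a column then means installing a sensor or retraining a model, so we want the selection to stay accurate while making few *swaps*.

Lattanzi and Vassilvitskii (2017) formalized this requirement for clustering under the name *consistency*. Woodruff and Zhou (2026) brought it to low-rank approximation, with feature engineering as a main motivation, and showed how to maintain a near-optimal subspace that moves little as rows arrive. Two questions about feature selection are not answered by this work or by the literature on column selection.

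1. **Actual features.** A subspace generally involves all $d$ features, and a bound on its movement does not bound the changes in a set of columns. How many swaps are needed when the output must be such a set?
2. **A tight budget.** Volume sampling achieves the optimal factor $k+1$ with exactly $k$ columns. Its columns are dependent, and redrawing the sample whenever its distribution changes gives a swap bound quadratic in $k$. Independent sampling is easier to update, but it needs order $k\log k$ columns. Can one keep the offline guarantee, with no extra columns, at a cost linear in $k$?

We answer both questions for streams fixed in advance. Our results are as follows.

- **An exact algorithm.** An exact volume sample of $r$ columns can be maintained with at most one swap per row and at most $r+1+r\ln\kappa$ expected swaps. The expected error equals that of offline volume sampling at every time (Theorem 1). The one-swap bound extends to insertions and deletions of rows and columns (Corollary 1).
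- **A polynomial-time algorithm.** For fixed $\varepsilon$, an extra factor $O(\log(r+1))$ in the swap cost gives polynomial running time and an error that never exceeds $1+\varepsilon$ times the offline bound (Theorem 2).
- **Lower bounds.** Maintaining a factor $1+\gamma$ takes $\Omega(k\log\kappa/\log(1+\gamma))$ expected swaps, even when the stream is known (Theorem 3). Deterministic algorithms need a number of swaps linear in $d$ (Theorem 4).

## 2 Related Work

Deshpande et al. (2006) introduced volume sampling. They proved the factor $k+1$ for $k$ columns and showed that it is tight. Guruswami and Sinop (2012) proved the factor $(r+1)/(r+1-k)$ for $r$ columns, which is tight up to lower-order terms when $r\gg k$. Deshpande and Rademacher (2010) gave an efficient sampler, and Dereziński et al. (2020) analyzed the version with a random sample size. These results concern a single matrix.

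Local search for a large-volume set of $k$ columns needs only $O(k)$ swaps times a logarithm (Gu and Eisenstat, 1996; Damle et al., 2024; Ipsen and Saibaba, 2026). Its guarantee for the squared error, however, is a factor of order $kd$. Theorem 4 shows that deterministic methods cannot avoid a polynomial dependence on $d$ in our setting.

Ridge leverage score sampling gives relative error with $O(k\log k)$ columns at constant accuracy (Cohen et al., 2017). Online selection algorithms (Bhaskara et al., 2019; Braverman et al., 2020) choose irrevocably among arriving vectors, and the size of their selection grows with the stream. In our problem the budget is fixed and every candidate column changes at every step.

For consistent clustering, Fichtenberger et al. (2021) reduced the dependence on $k$ from quadratic to linear. For subspaces, Woodruff and Zhou (2026) measure movement by the squared Frobenius distance between projectors. Up to logarithms, they obtain $k^{3/2}/\varepsilon^2$ for integer streams and $k/\varepsilon^2$ for well-conditioned streams. Their output and cost differ from ours, so neither result implies the other. We know of no earlier swap bound for maintaining the volume sampling guarantee.

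Our proofs use several known ideas. Counting updates by the growth of a log-determinant comes from low-switching algorithms for linear bandits (Abbasi-Yadkori et al., 2011) and linear MDPs (Gao et al., 2021). We use the sum of the $r\times r$ principal minors in place of the determinant. Lazy resampling that preserves an exact marginal distribution appears in Geulen et al. (2010). Our couplings are built from the domination theorems of Feder and Mihail (1992), Lyons (2003), and Borcea et al. (2009).

## 3 Preliminaries

### 3.1 Notation

We write $[d]=\{1,\dots,d\}$, $e_j$ for a standard basis vector, and $\preceq$ for the positive semidefinite (PSD) order. A PSD matrix $L$ has eigenvalues $\omega_1(L)\ge\omega_2(L)\ge\cdots$. Its principal submatrix on $S$ is $L[S]$, with $\det L[\emptyset]=1$. Running times assume exact real arithmetic, with eigendecomposition and univariate polynomial root finding as polynomial-time primitives.

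### 3.2 Column Subset Selection

Let $L=A^\top A$, and let $\Pi_S$ project onto the span of the columns of $A$ indexed by $S$. Define
$$L/S=A^\top(I-\Pi_S)A,\qquad \mathrm{err}_L(S)=\operatorname{tr}(L/S)=\|A-\Pi_SA\|_F^2,\qquad \mathrm{OPT}_k(L)=\sum_{i>k}\omega_i(L).$$

The value $x^\top(L/S)x$ is the minimum of $(x-y)^\top L(x-y)$ over vectors $y$ supported on $S$. Hence $L/S$ increases with $L$ and decreases with $S$, and $(L/S)/T=L/(S\cup T)$. The matrix $L-L/S$ is PSD of rank at most $|S|$.

### 3.3 Determinantal Sampling

Let $Z_s(L)=\sum_{|S|=s}\det L[S]$. This is the $s$-th elementary symmetric polynomial of the eigenvalues. For $s\le\operatorname{rank}L$, *volume sampling* is the distribution $\mu_s(L)$ that gives an $s$-set $S$ probability $\det L[S]/Z_s(L)$.

Since $\det L[S\cup\{j\}]=\det L[S]\cdot(L/S)_{jj}$ for $j\notin S$,
$$\sum_{|S|=s}\det L[S]\;\mathrm{err}_L(S)=(s+1)Z_{s+1}(L).\tag{1}$$
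Fix the budget $r\ge1$. The expected error under $\mu_r(L)$ is therefore
$$F(L)=(r+1)Z_{r+1}(L)/Z_r(L).$$
We set $F(L)=0$ if $\operatorname{rank}L<r$. Every set of $r+1$ eigenvalue indices has at least $r+1-k$ indices above $k$, so $(r+1-k)Z_{r+1}\le Z_r\,\mathrm{OPT}_k$. This gives the bound of Guruswami and Sinop:
$$F(L)\le\alpha_{r,k}\,\mathrm{OPT}_k(L),\qquad \alpha_{r,k}=\frac{r+1}{r+1-k},\qquad 1\le k\le r.\tag{2}$$

For $0\preceq K\preceq I$, the *determinantal process* $\mathrm{DPP}(K)$ is the random set $S$ with $\Pr(T\subseteq S)=\det K[T]$ for all $T$. For a ridge $\lambda>0$, put
$$K_\lambda(L)=I-\lambda(L+\lambda I)^{-1},\qquad N_\lambda(L)=\operatorname{tr}K_\lambda(L),\qquad V_\lambda(L)=\operatorname{tr}\big(K_\lambda(L)-K_\lambda(L)^2\big).$$
The matrix $K_\lambda(L)$ increases with $L$ and decreases with $\lambda$. We write $\mathcal D_\lambda(L)=\mathrm{DPP}(K_\lambda(L))$. The size of a sample from it has mean $N_\lambda(L)$ and variance $V_\lambda(L)$.

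### 3.4 Swap Cost

Rows $a_1,\dots,a_n\in\mathbb R^d$ are fixed in advance and revealed in order. Let $L_t=\sum_{i\le t}a_ia_i^\top$. After seeing $a_t$, the algorithm outputs $S_t\subseteq[d]$ with $|S_t|\le r$. With $S_0=\emptyset$, its cost is
$$\mathrm{Swaps}=\sum_{t=1}^n|S_t\setminus S_{t-1}|.$$

Let $t_0$ be the first time at which the rank is $r+1$. If there is no such time, both of our algorithms have zero error and cost at most $r$, so we assume that $t_0$ exists. The condition number of the stream is
$$\kappa=\operatorname{tr}(L_n)/\omega_{r+1}(L_{t_0})\ge r+1.$$

## 4 Algorithms and Results

The first algorithm keeps $S_t$ exactly volume distributed. After a new row, the distribution is a mixture of the old one and a second component, whose weight is the relative growth of $Z_r$. Lemma 1 below shows that one swap is enough to reach the second component.

> **Algorithm 1: Volume sampling with single swaps**
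>
> At time $t$, let $s=\operatorname{rank}L_{t-1}$ and $s'=\operatorname{rank}L_t$.
>
> 1. If $s'\le r$, add $s'-s$ columns to $S_{t-1}$ using the coupling of Lemma 1(a).
> 2. Otherwise, toss an independent coin with heads probability $p_t=1-Z_r(L_{t-1})/Z_r(L_t)$.
>    - On tails, set $S_t=S_{t-1}$.
>    - On heads, draw $S_t$ given $S_{t-1}$ from the coupling of Lemma 1(b).

**Theorem 1 (Error and swap cost of Algorithm 1).** *For every time $t$ and every $1\le k\le r$,*
$$\mathbb E\,\mathrm{err}_{L_t}(S_t)=F(L_t)\le\alpha_{r,k}\,\mathrm{OPT}_k(L_t).$$
*Every step makes at most one swap, and $\mathbb E[\mathrm{Swaps}]\le r+1+r\ln\kappa$. If the entries are integers of absolute value at most $M$, then also $\mathbb E[\mathrm{Swaps}]\le r+1+r\ln(ndM^2)$.*

The integer bound needs no conditioning assumption. Each coupling can be found by solving a transportation problem with $d^{O(r)}$ variables. Steps on which the coin shows tails take polynomial time.

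The same argument handles other kinds of updates.

**Corollary 1 (Fully dynamic matrices).** *Fix a sequence of matrices of rank at least $r$, each obtained from the previous one by inserting or deleting one row or one column. An exact volume sample of $r$ columns can be maintained with at most one swap per update. If all updates are insertions, the expected number of swaps after initialization is at most $\ln(Z_r(L_{\mathrm{last}})/Z_r(L_{\mathrm{first}}))$.*

Column updates use only the Gram matrix. The corollary therefore also maintains $r$ Nyström landmarks for a changing set of points, with expected trace-norm error at most $\alpha_{r,k}\,\mathrm{OPT}_k$.

Our second algorithm never computes a coupling. For $\operatorname{rank}L>r$, let $\rho(L)$ be the unique ridge with $N_{\rho(L)}(L)=r+\frac12$. The algorithm works in epochs during which $\rho$ and $F$ barely grow.

What it does in an epoch depends on the variance $v=V_{\rho(L)}(L)$ at the start. If $v$ is small, the volume distribution hardly moves during the epoch, and one sample can serve throughout. If $v$ is large, a slight increase in the ridge frees many slots. The algorithm fills them with independently sampled columns as new directions appear.

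Given $\varepsilon\in(0,1]$, set
$$\delta=\frac{\varepsilon}{10},\qquad v_0=\frac{25}{\delta^3},\qquad b=24\ln(r+1),\qquad \eta=\frac{\delta^6}{10^5\ln(r+1)}.$$

> **Algorithm 2: Selection in polynomial time**
>
> 1. Before time $t_0$, keep a basis of the columns, adding one column whenever the rank grows.
> 2. Start an epoch at $t_0$. Let $L$ be the first matrix of the current epoch, $\rho=\rho(L)$, and $v=V_\rho(L)$. Start a new epoch at the first time $t$ with $\rho(L_t)>(1+\eta)\rho$ or $F(L_t)>(1+\eta)F(L)$.
> 3. Begin each epoch with a fresh *trial*, which defines a candidate $C_t$ for every time in the epoch.
>    - If $v\le v_0$, draw $U\sim\mu_r(L)$ and set $C_t=U$.
>    - If $v>v_0$, put $\lambda=(1+\delta)\rho$, $\theta=(1+\delta)(r+1)\lambda$, $m=6\eta v/\delta$ and $\xi=\delta\theta/m$. Draw $U\sim\mathcal D_\lambda(L)$ and independent standard exponentials $E_1,\dots,E_d$. Set
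>    $$C_t=U\cup\{j:E_j\le b\,K_\xi(L_t/U)_{jj}\}.$$
> 4. At time $t$, test whether $|C_t|\le r$ and $\mathrm{err}_{L_t}(C_t)\le(1+\delta)^4F(L)$. While the test fails, replace the trial by an independent one. Output $S_t=C_t$.

**Theorem 2 (Error and swap cost of Algorithm 2).** *With probability one, for all $t$ and all $1\le k\le r$,*
$$\mathrm{err}_{L_t}(S_t)\le(1+\varepsilon)F(L_t)\le(1+\varepsilon)\,\alpha_{r,k}\,\mathrm{OPT}_k(L_t).$$
*The expected time per row is polynomial in $d$ and $1/\varepsilon$, and*
$$\mathbb E[\mathrm{Swaps}]=O\big(\varepsilon^{-7}\,r\log(r+1)\log\kappa\big).$$

We have not optimized the power of $\varepsilon$. The theorem allows $r=k$, so the logarithmic overhead of independent sampling affects only the swap cost.

## 5 Proof Sketch of Theorems 1 and 2

We state the two main lemmas here. Appendix A contains the full proofs.

### 5.1 Error Analysis

Algorithm 1 has the right distribution at every time because of the following lemma.

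**Lemma 1.** *Let $L$ be PSD and $L'=L+aa^\top$, with ranks $s$ and $s'$.*

*(a) There is a coupling of $S\sim\mu_s(L)$ and $S'\sim\mu_{s'}(L')$ with $S\subseteq S'$.*

*(b) Suppose $s\ge r$, and let $p=1-Z_r(L)/Z_r(L')$. There is a distribution $\nu$ on $r$-sets with $\mu_r(L')=(1-p)\mu_r(L)+p\nu$, and a coupling of $S\sim\mu_r(L)$ and $S'\sim\nu$ with $|S'\setminus S|\le1$.*

To prove (b), we first volume sample $r$ rows and then sample columns from their span. The row samples with and without the new row can be coupled to share $r-1$ rows. The resulting column samples can then be coupled to share $r-1$ columns.

Algorithm 2 checks its own error, so we need to show that its trials last.

**Lemma 2.** *With probability at least $\delta/4$, a trial passes the test at every time of its epoch.*

In the large-variance case, a monotone coupling shows that some set of at most $m$ further columns would make $U$ accurate at the end of the epoch. The algorithm does not know this set. Its existence nevertheless implies that $L_t/U$ is close to rank $m$ throughout the epoch. There are enough free slots to cover such a matrix by independent sampling.

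### 5.2 Swap Cost Analysis

In Algorithm 1, the probability $p_t$ is at most the increase in $\ln Z_r(L_t)$, and these increases telescope. In Algorithm 2, the outputs of one trial are nested and cost at most $r$ in total. Lemma 2 bounds the number of trials per epoch, and the growth of $\rho F$ bounds the number of epochs.

## 6 Lower Bounds

The first lower bound applies even to algorithms that know the whole stream.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $1\le k\le r$ and $\gamma>0$, there are integer streams with arbitrarily large $\Lambda=\max\{\ln\kappa,\ln(ndM^2)\}$ on which every random sequence of sets with $|S_t|\le r$ and $\mathbb E\,\mathrm{err}_{L_t}(S_t)\le(1+\gamma)\mathrm{OPT}_k(L_t)$ for all $t$ satisfies*
$$\mathbb E[\mathrm{Swaps}]\ge\frac{c\,k\,\Lambda}{\ln(1+\gamma)}.$$

For $1+\gamma=\alpha_{r,k}$, the bound is at least $c\Lambda\max\{r+1-k,\;k/\ln(r+1)\}$. Theorem 1 serves all $k\le r$ at once, so its swap bound is optimal for its guarantee, up to a constant, for every $r$. It remains optimal when only a single $k\le r/2$ is required. For a single larger $k$, the gap is $O(\log(r+1))$.

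**Theorem 4.** *Let $1\le k\le r$, $\alpha\ge1$ and $d\ge2r$. Suppose a deterministic algorithm always has $\mathrm{err}_{L_t}(S_t)\le\alpha\,\mathrm{OPT}_k(L_t)$. Then on some integer stream with $n\le2d$ and $M\le3\sqrt{\alpha(r+1)}$, it makes at least $d/(9\alpha(r+1))$ swaps.*

For fixed $r$ and $\alpha$, Algorithm 1 makes $O(\log d)$ expected swaps on any stream of this size. The proof of Theorem 4 also applies to always-correct randomized algorithms facing an adversary that sees their outputs. So Theorem 2 needs the stream to be fixed in advance.

### 6.1 Proof Sketch of Theorems 3 and 4

Both constructions use groups of columns that share a signal and have independent noise, the standard hard example for column selection (see Guruswami and Sinop, 2012).

For Theorem 3, we introduce new groups in phases of geometrically growing scale, as in the lower bounds of Lattanzi and Vassilvitskii (2017) and Woodruff and Zhou (2026). The signal is just strong enough that it must be recovered, while old signals are too weak to compensate for missing it. For Theorem 4, the adversary adds noise to whichever clean column the algorithm selects. Appendix B gives the proofs.

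## 7 Conclusion and Future Work

The guarantee of volume sampling can be maintained over a stream with no extra columns and $O(r\log\kappa)$ expected swaps, and this order is necessary. Two questions remain.

**Efficient exact updates.** We do not know how to sample the coupling of Lemma 1 in polynomial time. Doing so would make Theorem 1 efficient, including its bound for ill-conditioned integer streams, which Theorem 2 does not match.

**A single target rank near the budget.** If $r=k$ and only the factor $k+1$ is required, the optimal cost lies between order $k\log\kappa/\log(k+1)$ and order $k\log\kappa$. We have not closed this gap.

## Appendix A: Upper Bound Proofs

### A.1 Basic properties of determinantal sampling

We use five known results. The first two are stated as couplings, which by Strassen's theorem is equivalent to stochastic domination.

**Fact 1** (Lyons, 2003, for commuting kernels; Borcea et al., 2009, in general). If $0\preceq K\preceq K'\preceq I$, then $S\sim\mathrm{DPP}(K)$ and $S'\sim\mathrm{DPP}(K')$ can be coupled with $S\subseteq S'$. In this coupling, $\Pr(S\ne S')\le\mathbb E|S'\setminus S|=\operatorname{tr}(K'-K)$.

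**Fact 2** (Borcea et al., 2009, building on Feder and Mihail, 1992). Volume sampling is strongly Rayleigh, and hence negatively associated. In particular, suppose $R\sim\mu_r(G)$ and $0<\Pr(i\in R)<1$. Let $R_0$ and $R_1$ have the laws of $R$ given $i\notin R$ and given $i\in R$, respectively. They can be coupled with $R_1\setminus\{i\}\subseteq R_0$.

**Fact 3** (see Kulesza and Taskar, 2012). Under $\mathcal D_\lambda(L)$, a set $S$ has probability proportional to $\lambda^{-|S|}\det L[S]$. Its size is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K_\lambda(L)$. Both $\mathcal D_\lambda(L)$ and $\mu_r(L)$ can be sampled in polynomial time.

**Fact 4** (Newton's inequalities; Darroch, 1964). A sum of independent Bernoulli variables has a log-concave distribution on an interval of integers. Every mode is within distance 1 of the mean.

**Fact 5** (Tropp, 2012, Lemma 3.4). For independent random symmetric matrices $X_i$,
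$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$

By Fact 3, conditioning $\mathcal D_\lambda(L)$ on size $r$ gives $\mu_r(L)$. Multiplying (1) by $\lambda^{-s}$ and summing over $s$ gives
$$\mathbb E_{S\sim\mathcal D_\lambda(L)}\,\mathrm{err}_L(S)=\lambda N_\lambda(L).\tag{3}$$

### A.2 Proof of Theorem 1 and Corollary 1

*Proof of Lemma 1.* Write $L=A^\top A$, and let $q\le\operatorname{rank}A$. Draw a set $R$ of $q$ rows and a set $S$ of $q$ columns with probability proportional to $\det(A_{R,S})^2$. By Cauchy–Binet, $S\sim\mu_q(A^\top A)$ and $R\sim\mu_q(AA^\top)$. Moreover,
$$\Pr(S\mid R)=\frac{\det(A_{R,S})^2}{\det(A_RA_R^\top)}=\det P_R[S],$$
where $P_R$ projects onto the span of the rows in $R$. Thus, given $R$, the set $S$ has law $\mathrm{DPP}(P_R)$.

(a) If $q=\operatorname{rank}A$, every possible $P_R$ is the projector onto the row space of $A$. Appending a row can only enlarge that space, so Fact 1 applies.

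(b) If $p=0$, then all $r\times r$ principal minors are unchanged, and we take $\nu=\mu_r(L)$. Otherwise, append $a$ to $A$ as row $i$ and apply the construction above with $q=r$. We have $\Pr(i\notin R)=1-p$, and on this event $S$ has law $\mu_r(L)$. Let $\nu$ be the law of $S$ given $i\in R$. This gives the mixture formula.

Couple $R_0$ and $R_1$ by Fact 2, and let $Q=R_1\setminus\{i\}$. Then $P_Q$ has rank $r-1$, and both $P_Q\preceq P_{R_0}$ and $P_Q\preceq P_{R_1}$ hold. Given $(R_0,R_1)$, draw $S_*\sim\mathrm{DPP}(P_Q)$. Use Fact 1 twice to draw supersets $S\sim\mathrm{DPP}(P_{R_0})$ and $S'\sim\mathrm{DPP}(P_{R_1})$ of $S_*$. Their unconditional laws are $\mu_r(L)$ and $\nu$, and they share at least $r-1$ elements. ∎

*Proof of Theorem 1.* By Lemma 1 and induction, $S_t\sim\mu_q(L_t)$ with $q=\min\{r,\operatorname{rank}L_t\}$. If the rank is at most $r$, then $S_t$ is a column basis and has zero error. Otherwise, (1) and (2) give the error bound.

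Each step makes at most one swap. There are $r$ additions before $t_0$ and at most one at $t_0$. Since $1-1/x\le\ln x$,
$$\mathbb E[\mathrm{Swaps}]\le r+1+\sum_{t>t_0}p_t\le r+1+\ln\frac{Z_r(L_n)}{Z_r(L_{t_0})}.$$
The first bound follows from $Z_r(L_n)\le(\operatorname{tr}L_n)^r$ and $Z_r(L_{t_0})\ge\omega_{r+1}(L_{t_0})^r$. For an integer stream, $Z_r(L_{t_0})$ is a positive integer and $\operatorname{tr}L_n\le ndM^2$. ∎

*Proof of Corollary 1.* For a row insertion, Lemma 1(b) couples the old and new distributions within one swap.

Now suppose column $j$ is inserted. The new distribution avoids $j$ with probability $Z_r(L)/Z_r(L')$, and conditioned on this event it is the old distribution. By Fact 2, its other component can be reached from the old distribution with one swap.

For a deletion, use the coupling of the reverse insertion and condition on its other coordinate. If there are only insertions, the swap probabilities telescope as above. ∎

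### A.3 Changing the ridge and sampling the residual

**Lemma 3.** *Let $c\ge1$ and $0\preceq L\preceq L'$. Then:*

*(a) $(1-1/c)\max\{V_\lambda(L),V_{c\lambda}(L)\}\le N_\lambda(L)-N_{c\lambda}(L)\le(c-1)V_\lambda(L)$.*

*(b) $V_{c\lambda}(L)\le cV_\lambda(L)$.*

*(c) $N_{c\lambda}(L')-N_{c\lambda}(L)\le c\,\big(N_\lambda(L')-N_\lambda(L)\big)$.*

*Proof.* An eigenvalue $x$ contributes $x\lambda/(x+\lambda)^2$ to $V_\lambda$, and it contributes
$$\frac{(c-1)x\lambda}{(x+\lambda)(x+c\lambda)}$$
to $N_\lambda-N_{c\lambda}$. Parts (a) and (b) follow from $x+\lambda\le x+c\lambda\le c(x+\lambda)$.

For (c), the derivative of $x/(x+c\lambda)$ is at most $c$ times the derivative of $x/(x+\lambda)$. Integrate from $\omega_i(L)$ to $\omega_i(L')$ and sum over $i$. ∎

At a single time, the next lemma is the usual guarantee for ridge leverage score sampling (Alaoui and Mahoney, 2015; Musco and Musco, 2017). We need it at all times at once, with no dependence on the number of times. The single-time part uses the intrinsic-dimension argument of Hsu et al. (2012).

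**Lemma 4.** *Fix $0\preceq G_1\preceq\cdots\preceq G_u$, $\xi>0$ and $b\ge4$. For independent standard exponentials $E_j$, let $T_t=\{j:E_j\le bK_\xi(G_t)_{jj}\}$. Put $h=bN_\xi(G_u)$. Then the sets $T_t$ are increasing, $\mathbb E|T_u|\le h$, and*
$$\Pr\big(\exists t:\ G_t/T_t\not\preceq\xi I\big)\le\tfrac12h(1+h)e^{-b/8}.$$

*Proof.* The scores $\ell_{t,j}=K_\xi(G_t)_{jj}$ are nondecreasing in $t$, and $\Pr(E_j\le x)\le x$. This gives the first two claims. Realize $E_j$ as the first arrival of a unit-rate Poisson process $\mathcal P_j$, independently for each $j$. Let $\mathcal B_t$ be the event $G_t/T_t\not\preceq\xi I$.

*One time.* Fix $t$ and write $G=G_t$ and $K=K_\xi(G)$. For each $j$ with $\ell_{t,j}>0$, let $z_j=K^{1/2}e_j/\sqrt{\ell_{t,j}}$, which is a unit vector. Define
$$X=bK-\sum_j\mathcal P_j(b\ell_{t,j})\,z_jz_j^\top.$$
Then $\mathbb EX=0$. Also,
$$\log\mathbb E\exp\big(-\mathcal P_j(b\ell_{t,j})z_jz_j^\top\big)=b\ell_{t,j}(e^{-1}-1)z_jz_j^\top.$$
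Fact 5 and $0\preceq K\preceq I$ give $\mathbb E\operatorname{tr}e^X\le\operatorname{tr}e^{bK/e}\le d+e^{b/e}\operatorname{tr}K$.

Let $\psi(x)=e^x-1-x$, which is nonnegative. Then $\mathbb E\operatorname{tr}\psi(X)\le e^{b/e}\operatorname{tr}K$. Since $\psi(b/2)\ge e^{b/2}/2$ and $1/2-1/e>1/8$, Markov's inequality gives
$$\Pr\big(X\not\preceq(b/2)I\big)\le2e^{-b/8}\operatorname{tr}K\le\tfrac12he^{-b/8}.$$

Suppose $X\preceq(b/2)I$. Let $y$ be orthogonal to $G^{1/2}e_j$ for every $j\in T_t$. Then $x=(G+\xi I)^{1/2}y$ is orthogonal to $z_j$ for every $j\in T_t$, so $x^\top Kx\le\|x\|^2/2$. Equivalently, $y^\top Gy\le\xi\|y\|^2$. If $\Pi$ projects onto the span of these columns of $G^{1/2}$, then in operator norm
$$\|G/T_t\|=\|(I-\Pi)G(I-\Pi)\|\le\xi.$$
Hence $\Pr(\mathcal B_t)\le\frac12he^{-b/8}$.

*All times.* If $\mathcal B_t$ holds and $T_{t+1}=T_t$, then $\mathcal B_{t+1}$ holds by monotonicity. So the last $t$ at which $\mathcal B_t$ holds is either $u$, or a time for which some $\mathcal P_j$ has an arrival in $(b\ell_{t,j},b\ell_{t+1,j}]$. This arrival event is independent of $\mathcal B_t$ and has probability at most $b(N_\xi(G_{t+1})-N_\xi(G_t))$. Summing over $t$ gives $\Pr(\bigcup_t\mathcal B_t)\le(1+h)\max_t\Pr(\mathcal B_t)$. ∎

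### A.4 Proof of Lemma 2

The epochs depend only on the stream. Let $L$ and $L'$ be the first and last matrices of an epoch, and let $\rho'=\rho(L')$. Monotonicity of $N$ and the epoch rule give
$$\rho\le\rho'\le(1+\eta)\rho,\qquad F(L')\le(1+\eta)F(L).$$
Since $N_{\rho'}(L')=N_\rho(L)=r+\frac12$, Lemma 3(a) gives
$$N_{\rho'}(L')-N_{\rho'}(L)=N_\rho(L)-N_{\rho'}(L)\le\eta v.\tag{4}$$
We will use $\eta\le\delta\le0.1$ and $\delta/(1+\delta)\ge0.9\delta$.

**Case 1: $v\le v_0$.** The kernel $K_{\rho'}(L)$ lies below both $K_\rho(L)$ and $K_{\rho'}(L')$. By Fact 1 and (4), the total variation distance between $\mathcal D_\rho(L)$ and $\mathcal D_{\rho'}(L')$ is at most $2\eta v$.

Let $W$ be the size of a sample from $\mathcal D_\rho(L)$, and let $q_i=\Pr(W=i)$. We claim that
$$q_r\ge\frac1{32\sqrt v}.\tag{5}$$
The mean of $W$ is a half-integer, so $v\ge1/4$. By Chebyshev's inequality, at most $4\sqrt v+1\le6\sqrt v$ integers carry probability at least $3/4$. Thus $\max_iq_i\ge1/(8\sqrt v)$. By Fact 4, the maximum is attained at $r$ or $r+1$.

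If $q_r\ge q_{r+1}$, then (5) follows. Otherwise, put $x=q_r/q_{r+1}<1$. Log-concavity gives $q_{r+1-i}\le x^i$, and so
$$\tfrac12=\mathbb E(r+1-W)\le\sum_{i\ge1}ix^i=\frac{x}{(1-x)^2}.$$
This forces $x>1/4$, which proves (5).

Conditioning two distributions on an event that has probability $q$ under one of them multiplies their total variation distance by at most $2/q$. Conditioning on size $r$ therefore gives
$$d_{\mathrm{TV}}\big(\mu_r(L),\mu_r(L')\big)\le128\,\eta\,v_0^{3/2}\le0.4\delta.$$

By Markov's inequality, a sample from $\mu_r(L')$ has error at most $(1+\delta)F(L')$ on $L'$ with probability at least $0.9\delta$. So the same holds for $U\sim\mu_r(L)$ with probability at least $\delta/2$. On that event, throughout the epoch,
$$\mathrm{err}_{L_t}(U)\le\mathrm{err}_{L'}(U)\le(1+\delta)^2F(L).$$

**Case 2: $v>v_0$.** Here $\delta v\ge2500$.

*Step 1: the target error.* By Lemma 3(a), $N_{\rho/(1+\delta)}(L)\ge r+\frac12+0.9\delta v\ge r+2$. By Fact 4, size $r+1$ is then at least as likely as size $r$ under $\mathcal D_{\rho/(1+\delta)}(L)$. By Fact 3, this says that $Z_{r+1}(L)/Z_r(L)\ge\rho/(1+\delta)$. Hence
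$$\theta=(1+\delta)^2(r+1)\rho\le(1+\delta)^3F(L).\tag{6}$$

*Step 2: the initial sample.* Call $U$ *good* if it has both of the following properties:

- $|U|\le r-\delta v/4$;
- some set $J$ with $|J|\le m$ satisfies $\mathrm{err}_{L'}(U\cup J)\le\theta$.

By Lemma 3(a) and (b), $|U|$ has mean at most $r+\frac12-0.9\delta v$ and variance at most $1.1v$. Chebyshev's inequality gives
$$\Pr\big(|U|>r-\delta v/4\big)\le\frac{1.1v}{(\delta v/2)^2}\le\frac\delta5.$$

Use Fact 1 to couple $U$ with a superset $U'\sim\mathcal D_\lambda(L')$. Since $1\le\lambda/\rho'\le1.1$, Lemma 3(c) and (4) give $\mathbb E|U'\setminus U|\le1.1\eta v$. Hence $\Pr(|U'\setminus U|>m)\le\delta/5$.

By (3), $\mathbb E\,\mathrm{err}_{L'}(U')=\lambda N_\lambda(L')\le\lambda(r+\frac12)$. So $\mathrm{err}_{L'}(U')\le\theta$ with probability at least $0.9\delta$. Taking $J=U'\setminus U$, we find that $U$ is good with probability at least $0.9\delta-2\delta/5=\delta/2$.

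*Step 3: the free slots.* Fix a good $U$ and a corresponding $J$. The matrices $G_t=L_t/U$ increase to $G'=L'/U$. The matrix $G'$ is the sum of a PSD matrix of rank at most $|J|$ and a PSD matrix of trace at most $\theta$. By Weyl's inequalities,
$$\sum_{i>|J|}\omega_i(G)\le\theta\qquad\text{whenever }0\preceq G\preceq G'.\tag{7}$$
Consequently $N_\xi(G')\le m+\theta/\xi=m(1+1/\delta)\le7\eta v/\delta^2$. By the choice of $\eta$ and the bound $v\le r+\frac12$,
$$h=bN_\xi(G')\le\delta v/16\le r.$$

Apply Lemma 4 to the matrices $G_t$, so that $C_t=U\cup T_t$. By Markov's inequality, the last set $T_t$ has more than $\delta v/4$ elements with probability at most $1/4$. Since $e^{-b/8}=(r+1)^{-3}$, the bound $G_t/T_t\preceq\xi I$ fails at some time with probability at most $1/4$.

Outside these two events, $|C_t|\le r$ throughout the epoch. Applying (7) to $G_t/T_t$ and then using (6) gives
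$$\mathrm{err}_{L_t}(C_t)=\operatorname{tr}(G_t/T_t)\le m\xi+\theta=(1+\delta)\theta\le(1+\delta)^4F(L).$$
The trial therefore passes at all times with probability at least $\frac\delta2\cdot\frac12$. ∎

### A.5 Proof of Theorem 2

*Error.* We first check that $F$ is monotone on matrices of rank greater than $r$. As a function of one eigenvalue $x$,
$$\frac{Z_{r+1}}{Z_r}=\frac{z_{r+1}+xz_r}{z_r+xz_{r-1}},$$
where the $z_i$ are the elementary symmetric polynomials of the other eigenvalues. This is nondecreasing in $x$, because $z_r^2\ge z_{r-1}z_{r+1}$ by Newton's inequalities.

Before $t_0$, independent columns stay independent when a row is added. So the algorithm has zero error and makes $r$ additions. From $t_0$ on, every output passes the test, and $(1+\delta)^4F(L)\le(1+\varepsilon)F(L_t)$. Together with (2), this gives the error bound.

*Cost of an epoch.* Imagine that the independent trials of an epoch are drawn in advance. The algorithm never moves beyond the first trial that passes at every time. By Lemma 2, it uses at most $4/\delta$ trials in expectation. This proves termination with probability one and the running time bound. The outputs of one trial are nested and have size at most $r$, so an epoch costs at most $4r/\delta$ expected swaps.

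*Number of epochs.* Every $r$-set has error between $\omega_{r+1}(L)$ and $\operatorname{tr}L$, so $F(L)$ lies in the same interval. The definition of $\rho$ gives
$$\frac{(r+1)\,\omega_{r+1}(L)}{\omega_{r+1}(L)+\rho(L)}\le r+\tfrac12\le\frac{\operatorname{tr}L}{\rho(L)},$$
and hence $\omega_{r+1}(L)\le(2r+1)\rho(L)\le2\operatorname{tr}L$.

Thus $\rho F$ grows by a factor of at most $2\kappa^2$ between $t_0$ and $n$. Both factors are nondecreasing, so their product grows by more than $1+\eta$ between the starts of consecutive epochs. Therefore
$$\mathbb E[\mathrm{Swaps}]\le r+\frac{4r}{\delta}\Big(1+\frac{\ln(2\kappa^2)}{\ln(1+\eta)}\Big)=O\big(\varepsilon^{-7}r\log(r+1)\log\kappa\big).\qquad∎$$

## Appendix B: Analysis for the Lower Bounds

Both proofs use a consequence of the Sherman–Morrison formula. If $L=\operatorname{diag}(w)+\beta\mathbf 1\mathbf 1^\top$ with $w_j>0$ and $\beta>0$, then for $j\notin S$,
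$$(L/S)_{jj}=w_j+\Big(\frac1\beta+\sum_{i\in S}\frac1{w_i}\Big)^{-1}.\tag{8}$$

### B.1 Construction

Choose the following parameters:

- $D=\lceil\max\{2r,r/\gamma\}\rceil$;
- $\beta$, an integer power of 4 (possibly with negative exponent) in $[16\gamma,64\gamma)$;
- $B$, a power of 4 in $[128(1+\gamma),512(1+\gamma))$;
- positive integers $y,z$ with $z^2/y^2=\beta$.

The stream has $P$ phases. Each phase has its own $k$ groups of $D$ columns, and all groups are disjoint. In phase $p$, for each of its groups, send the rows $B^{p/2}ye_j$ for all $j$ in the group. Then send $B^{p/2}z$ times the indicator vector of the group.

All entries are integers, and
$$d=PkD,\qquad n=Pk(D+1),\qquad M=B^{P/2}\max\{y,z\},\qquad \kappa\le2kD(1+\beta)B^{P-1}.$$
The last bound uses $t_0=r+1$ and $\omega_{r+1}(L_{t_0})=By^2$. For all sufficiently large $P$, it follows that $\Lambda=\Theta(P\ln(2+\gamma))$ with universal constants.

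### B.2 Proof of Theorem 3

Consider the end of phase $p$, and divide the Gram matrix by $B^py^2$. The matrix is block diagonal, and a group from phase $q\le p$ has block $B^{q-p}(I+\beta\mathbf 1\mathbf 1^\top)$. Put $g=\sum_{q<p}B^{q-p}\le2/B$. The $k$ indicator rows of phase $p$ form a matrix of rank $k$, so
$$\mathrm{OPT}_k\le kD(1+g+g\beta).$$

Let $x_i$ be the number of selected columns in group $i$ of phase $p$. At most $r\le D/2$ columns are selected in total, so (8) gives
$$\mathrm{err}\ge kD(1+g)-r+\frac D2\sum_{i=1}^k\frac1{1/\beta+x_i}.$$
Let $H=\frac1k\sum_i\mathbb E\big[(1/\beta+x_i)^{-1}\big]$. The approximation guarantee implies
$$\frac H2\le\gamma(1+g)+(1+\gamma)g\beta+\frac r{kD}\le2\gamma+\gamma+\gamma,$$
so $H\le8\gamma$.

Let $\bar x=\frac1k\sum_i\mathbb Ex_i$. Jensen's inequality gives $\bar x\ge1/(8\gamma)-1/\beta\ge1/(16\gamma)$. In addition, a group with $x_i=0$ contributes $\beta\ge16\gamma$ to the average defining $H$. The expected fraction of such groups is therefore at most $1/2$, and so $\bar x\ge1/2$.

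Different phases use different columns, and every column that is ever selected costs at least one swap. Hence
$$\mathbb E[\mathrm{Swaps}]\ge Pk\max\Big\{\frac12,\frac1{16\gamma}\Big\}.$$
Since $\Lambda=O(P\ln(2+\gamma))$, this is $\Omega(k\Lambda/\ln(1+\gamma))$ both for $\gamma\le1$ and for $\gamma>1$. ∎

### B.3 Proof of Theorem 4

Let $z=\lfloor2\sqrt{\alpha(r+1)}\rfloor+1$, so that $4\alpha(r+1)<z^2\le9\alpha(r+1)$. Send the rows $e_1,\dots,e_d$ and then $z\mathbf 1$. All columns start unmarked. To *mark* column $j$, send the row $ze_j$.

Suppose $q\le d/z^2$ columns have been marked. The Gram matrix is $\operatorname{diag}(w)+z^2\mathbf 1\mathbf 1^\top$, where $w_j=1+z^2$ for marked columns and $w_j=1$ otherwise. Thus
$$\mathrm{OPT}_k\le\mathrm{OPT}_1\le d+qz^2\le2d.$$
If every selected column were marked, (8) would give
$$\mathrm{err}\ge(d-r)\frac{z^2}{r+1}>2\alpha d,$$
contradicting the guarantee.

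So for each $q=0,\dots,\lfloor d/z^2\rfloor$, the algorithm holds an unmarked column. Mark one such column at every step except the last. This exhibits more than $d/z^2\ge d/(9\alpha(r+1))$ distinct selected columns, each of which costs a swap. The stream has $d+1+\lfloor d/z^2\rfloor\le2d$ rows, and its entries are at most $z$. Because the algorithm is deterministic, the stream can be fixed in advance. ∎
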